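\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\l{\lambda}\def\e{\varepsilon}
\def\CC{\mathbb{C}}\def\RR{\mathbb{R}}\def\cW{\mathcal{W}}
\newcommand{\B}[1]{\boldsymbol{#1}}
\def\BL{\B{L}}\def\tL{\tilde{\B{L}}}\def\BI{\B{I}}\def\BE{\B{E}}
\def\BP{\B{P}}\def\tP{\tilde{\B{P}}}\def\BH{\B{H}}\def\tH{\tilde{\B{H}}}
\def\BQ{\B{Q}}\def\BS{\B{S}}\def\BT{\B{T}}\def\BU{\B{U}}\def\BV{\B{V}}
\def\BX{\B{X}}\def\BY{\B{Y}}\def\BZ{\B{Z}}\def\BPi{\B{\Pi}}
\def\Ba{\B{a}}\def\Bb{\B{b}}\def\Be{\B{e}}\def\Bf{\B{f}}\def\Bg{\B{g}}
\def\Bu{\B{u}}\def\tu{\tilde{\B{u}}}\def\Bv{\B{v}}\def\Bw{\B{w}}
\def\Bd{\B{\delta}}\def\one{\B{1}}\def\tG{\tilde{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\re}{\operatorname{Re}}
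\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Optimal Stability of Graph Scattering to Weight Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how sensitive the graph scattering transform of Zou and Lerman, with all its layers, is to the edge weights. If a graph has $N$ vertices and each weight changes by at most $\eta$, the worst relative change of the transform has order $\min\{1,N^2\eta/\log^{\gamma}(2+N^3\eta)\}$. The exponent $\gamma\in[0,1]$ depends explicitly on the class of filters, and it equals $1$ for a class containing the Haar, Daubechies and Meyer wavelets. Perturbations of order $N^{-2}$ therefore have a vanishing effect without any assumption on eigenvalue gaps or on energy decay. When the energy does decay fast, the known rate $N^{-1/2}$ improves to the optimal rate $N^{-1/2}\log^{-\gamma}N$.
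\end{abstract}

\section{Introduction}\label{sec:intro}
The edge weights of a graph that describes a dataset are usually estimated, so features extracted from the graph should tolerate errors in them. Scattering networks offer a setting in which this requirement can be analyzed. They were introduced by Mallat \cite{Mal12} for Euclidean signals, and they alternate fixed wavelet filters with the pointwise modulus. Zou and Lerman \cite{ZL20} carried the construction over to graphs, using the spectral wavelets of Hammond et al.~\cite{HVG11}. Their transform has infinitely many layers, which together preserve the energy of the input.

The stability theorem of Zou and Lerman \cite[Theorem 5.2]{ZL20} concerns a graph with $N$ vertices in which every weight is changed by $O(N^{-2})$. It bounds the relative change of the transform by $O(N^{-1/2})$ under two assumptions. The first is that the eigenvalues of the Laplacian are simple and separated. The second is that all but a fraction $O(1/N)$ of the energy of the signal leaves the network within a bounded number of layers.

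Later works obtain stability bounds for a prescribed depth. Gama et al.\ treat diffusion wavelets \cite{GRB19} and relative perturbations \cite{GBR19}. Perlmutter et al.~\cite{PTG23} allow asymmetric wavelets, and Chew et al.~\cite{CHK24} work on measure spaces. The closest result to ours is due to Koke and Kutyniok \cite{KK22}. For Lipschitz filters, they bound the change of the transform by the Frobenius norm of the change of the Laplacian, with a constant that for Parseval frames is exponential in the depth. This removes the first assumption and gives the same rate $N^{-1/2}$.

The second assumption is harder to remove, since it is what reduces the problem to bounded depth. It fails already for the indicator of one vertex of a complete graph, whose energy can persist for order $N$ layers. Weight errors of order $N^{-2}$ may change each layer by order $1/N$. Adding the errors of the layers therefore gives a bound of order one at best, which says nothing.

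In this work we remove both assumptions and find the exact order of the worst-case error, for all large $N$ and all perturbation sizes. The upper bound comes from an identity that records the effect of all the moduli in one matrix with nonnegative entries. Positivity of the heat kernel of the graph then limits this effect over the whole network. Positive kernels have been used to prove energy decay for Euclidean scattering \cite{Wal17,Get26}; here they serve to compare two networks. The lower bounds come from graphs on which the layers amplify a small rotation, in the manner of Grover's search algorithm \cite{Gro96}.

Section \ref{sec:setting} recalls the transform. Section \ref{sec:stability} proves the stability bound, and Section \ref{sec:optimality} shows that it is optimal.

\section{The graph scattering network}\label{sec:setting}
We describe the filters in Section \ref{sec:wavelets} and the network in Section \ref{sec:scattering}, following \cite{ZL20}.

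\subsection{Graph wavelets}\label{sec:wavelets}
All graphs are undirected and connected, with $N\ge2$ vertices, nonnegative weights and no self-loops. Matrices and vectors are set in boldface. A graph $G$ has weight matrix $\B{W}$ and Laplacian $\BL=\operatorname{diag}(\B{W}\one)-\B{W}$. We write $\BPi=\one\one^*/N$, and $\Bd_k$ is the indicator of vertex $k$. An unmarked norm is a Hilbert space norm or the corresponding operator norm. Absolute values of vectors and matrices, and inequalities between them, are taken entrywise.

The filters are built from two functions $\hat\phi,\hat\psi:[0,\infty)\to\CC$. We set $h_0=\hat\phi$ and $h_j(\l)=\hat\psi(2^{-j}\l)$ for $j\ge1$, and we assume that
\begin{equation}\label{eq:LP}
\sum_{j\ge0}|h_j(\l)|^2=1,\qquad \l\ge0 .
\end{equation}
This is the setting of \cite{ZL20} with $J=0$. Another coarsest scale $-J$ amounts to multiplying all weights by $2^J$, so our results hold for it with $2^J\eta$ in place of $\eta$. Comparing \eqref{eq:LP} at $\l$ and $2\l$ gives
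\begin{equation}\label{eq:twoscale}
|\hat\psi(\l)|^2=|\hat\phi(\l)|^2-|\hat\phi(2\l)|^2 .
\end{equation}
The filter bank $h=(h_j)_{j\ge0}$ takes values in the unit sphere of $\ell^2$, so the map $h(\BL)\Bf=(h_j(\BL)\Bf)_{j\ge0}$ is an isometry.

For $0\le\beta\le1/2$ and $C_1>0$, let $\cW(\beta,C_1)$ consist of the filter banks for which $\hat\phi$ and $\hat\psi$ are Lipschitz and
\[
|\hat\phi'(\l)|,\ |\hat\psi'(\l)|\le C_1(1+\l)^{-\beta}\quad\text{for almost every }\l .
\]
We associate with this class the exponent
\[
\gamma=\frac{\beta}{1-\beta}\in[0,1].
\]
The case $\beta=0$ is exactly the assumption on the filters in \cite[Theorem 5.2]{ZL20}. The case $\beta=1/2$, where $\gamma=1$, includes all band-limited Lipschitz pairs, such as Meyer's. It also includes the Haar and Daubechies pairs, for which both derivatives are $O(1/\l)$. Every $h\in\cW(\beta,C_1)$ satisfies
\begin{equation}\label{eq:hprime}
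\norm{h'(\l)}^2\le C_1^2\sum_{j\ge0}4^{-j}(1+2^{-j}\l)^{-2\beta}\le2C_1^2(1+\l)^{-2\beta}.
\end{equation}

\subsection{The scattering transform}\label{sec:scattering}
A path $p$ is a finite sequence of positive integers, $|p|$ is its length, and $p+j$ is the path obtained by appending $j$. For $\Bf\in\CC^N$ define
\[
\BU[\emptyset]\Bf=\Bf,\qquad \BU[p+j]\Bf=|h_j(\BL)\BU[p]\Bf|,\qquad \BS[p]\Bf=h_0(\BL)\BU[p]\Bf .
\]
The scattering transform $\BS[G]\Bf$ is the family of all $\BS[p]\Bf$, and the $m$-th layer is $\BU_m\Bf=(\BU[p]\Bf)_{|p|=m}$. Such families carry the $\ell^2$ norm.

We use three facts from \cite[Theorem 3.1 and Propositions 3.3, 5.1]{ZL20}. The map $\BS[G]$ preserves norms, it is nonexpansive, and $\norm{\BU_{m+1}\Bf}^2\le(1-2/N)\norm{\BU_m\Bf}^2$ for $m\ge1$. In particular,
\begin{equation}\label{eq:energy}
\sum_{|p|\ge M}\norm{\BS[p]\Bf}^2=\norm{\BU_M\Bf}^2\qquad\text{and}\qquad\sum_{m\ge0}\norm{\BU_m\Bf}\le3N\norm{\Bf}.
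\end{equation}

\section{Stability to weight perturbations}\label{sec:stability}
Let $G$ and $\tG$ be graphs on the same $N$ vertices such that
\begin{equation}\label{eq:eta}
|\B{W}(k,l)-\tilde{\B{W}}(k,l)|\le\eta\quad\text{for all }k,l .
\end{equation}
A tilde marks objects that belong to $\tG$. We denote by $\Omega_h(N,\eta)$ the supremum of $\norm{\BS[G]\Bf-\BS[\tG]\Bf}$ over all such pairs of graphs and all unit vectors $\Bf\in\CC^N$. Trivially $\Omega_h\le2$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $C_1$, such that for every $h\in\cW(\beta,C_1)$, every pair of graphs satisfying \eqref{eq:eta} and every $\Bf\in\CC^N$,
\begin{equation}\label{eq:main}
\norm{\BS[G]\Bf-\BS[\tG]\Bf}\le C\,\frac{N^2\eta}{\log^\gamma(2+N^3\eta)}\,\norm{\Bf}.
\end{equation}
Moreover, if $h\in\cW(0,C_1)$ is fixed and $\hat\phi$ vanishes at infinity, then $\Omega_h(N,\eta)=o(N^2\eta)$ as $N^3\eta\to\infty$.
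\end{theorem}

A square integrable Lipschitz function vanishes at infinity. The last assertion thus covers every Lipschitz pair that comes from a multiresolution analysis. By summing over columns, \eqref{eq:main} extends to matrix signals with the Frobenius norm. At the perturbation size considered in \cite{ZL20} we obtain the following statement.

\begin{corollary}\label{cor:ZL}
Let $h\in\cW(\beta,C_1)$, and let \eqref{eq:eta} hold with $\eta=C_\sharp N^{-2}$. There is a constant $C$, depending only on $C_1$ and $C_\sharp$, such that for every $\Bf\in\CC^N$,
\begin{equation}\label{eq:cor1}
\norm{\BS[G]\Bf-\BS[\tG]\Bf}\le\frac{C}{\log^\gamma N}\norm{\Bf}.
\end{equation}
If the transform on $G$ also satisfies
\begin{equation}\label{eq:decay}
\sum_{|p|\ge M}\norm{\BS[p]\Bf}^2\le\frac{C_0}{N}\norm{\Bf}^2
\end{equation}
for an integer $M\ge1$, then
\begin{equation}\label{eq:cor2}
\norm{\BS[G]\Bf-\BS[\tG]\Bf}\le C\left(\frac{M\log N}{N}+\frac{\sqrt{C_0}}{\sqrt N\,\log^\gamma N}\right)\norm{\Bf}.
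\end{equation}
For a fixed $h\in\cW(0,C_1)$ with $\hat\phi$ vanishing at infinity, the factor $\log^{-\gamma}N$ in both bounds can be replaced by $o(1)$ as $N\to\infty$.
\end{corollary}

Condition \eqref{eq:decay} is the energy assumption of \cite[Theorem 5.2]{ZL20}, whose conclusion is $O(N^{-1/2})$. Neither bound in the corollary involves the spectrum or the degrees of the graphs.

The proof of Theorem \ref{thm:main} rests on two propositions. In the rest of this section $C$ denotes constants that depend only on $C_1$. Put $\e=N\eta$ and $\BE=\BL-\tL$. By \eqref{eq:eta},
\begin{equation}\label{eq:E}
|\BE|\le\e(\BI+\BPi),\qquad\norm{\BE}\le2\e,\qquad\norm{\BE}_\F\le\sqrt{2N}\,\e .
\end{equation}
Let $\BP_\l$ and $\tP_\mu$ be the eigenprojections of $\BL$ and $\tL$, which are real matrices. For a kernel $r(\l,\mu)$ and a matrix $\B{A}$, define
\[
r\circ\B{A}=\sum_{\l,\mu}r(\l,\mu)\,\BP_\l\B{A}\tP_\mu .
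\]
This is the finite-dimensional double operator integral of Daletskii--Krein and Birman--Solomyak; see \cite{AP16}. Composition of these maps corresponds to multiplication of kernels. For real $r$, the map is self-adjoint with respect to the inner product $\ip{\B{A}}{\B{A}'}=\tr(\B{A}^*\B{A}')$. Since $\BP_\l\BE\tP_\mu=(\l-\mu)\BP_\l\tP_\mu$, a kernel that vanishes on the diagonal satisfies
\begin{equation}\label{eq:divide}
r\circ\BI=\frac{r}{\l-\mu}\circ\BE ,
\end{equation}
whatever value the quotient is given on the diagonal. The kernel that governs the network is
\[
d(\l,\mu)=\tfrac12\norm{h(\l)-h(\mu)}^2=1-\re\ip{h(\l)}{h(\mu)} .
\]

\begin{proposition}\label{prop:balance}
Let $\Bf$ be real and $M\ge1$. Write $\Bu_p=\BU[p]\Bf$ and $\Bg_{p,j}=h_j(\BL)\Bu_p$, and similarly for $\tG$. Define
\begin{align*}
\B{C}&=\sum_{|p|<M}\Bu_p\tu_p^*,\qquad
\B{O}=\sum_{|p|<M}\re(\Bg_{p,0}\tilde{\Bg}_{p,0}^*)+\sum_{|p|=M}\Bu_p\tu_p^*,\\
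\B{K}&=\sum_{|p|<M}\sum_{j\ge1}\Big(|\Bg_{p,j}|\,|\tilde{\Bg}_{p,j}|^*-\re(\Bg_{p,j}\tilde{\Bg}_{p,j}^*)\Big).
\end{align*}
Then the entries of $\B{K}$ are nonnegative, and
\begin{equation}\label{eq:balance}
d\circ\B{C}=\B{K}+\Bf\Bf^*-\B{O}.
\end{equation}
\end{proposition}

We will split $d$ into a part near the diagonal and a part away from it. Fix a smooth, even probability density $\zeta$ supported in $[-1,1]$, and let $\hat\zeta(z)=\int\zeta(x)e^{ixz}\,dx$. For a real parameter $n\ge1$ set
\[
\chi(\l,\mu)=\hat\zeta\Big(n\log\frac{1+\l}{1+\mu}\Big)
\]
and
\[
\BZ=(\chi d)\circ\BI,\qquad\BX=(1-\chi)\circ\BI,\qquad\BY=(\BI+\BL)^{-1/2}(\BI+\tL)^{-1/2}+\BPi .
\]

\begin{proposition}\label{prop:kernels}
Let $h\in\cW(\beta,C_1)$.
\begin{enumerate}
\item[(a)] $\norm{d\circ\BI}\le C\e$ and $\norm{h(\BL)-h(\tL)}\le C\e\min\{\sqrt N,\log(2+1/\e)\}$.
\item[(b)] $\norm{\BZ}\le\kappa_n\e$, where $\kappa_n\le Cn^{-\gamma}$ depends only on $h$ and $n$. If $\hat\phi$ vanishes at infinity, then $\kappa_n\to0$ as $n\to\infty$.
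\item[(c)] $\Bu^*\BZ\Bu\le Cn^2\e^2\log^2(2+1/\e)\norm{\Bu}^2$ for every real $\Bu$.
\item[(d)] $|\BX|\le Ce^{5n}\e\,\BY$ entrywise.
\end{enumerate}
\end{proposition}

Part (d) is where the entrywise nature of \eqref{eq:eta} is essential. Its exponential factor restricts $n$ to be logarithmic in $N^3\eta$, and part (b) then gives the gain in \eqref{eq:main}.

\subsection{Proof of Proposition \ref{prop:balance}}
The entries of $\B{K}$ are nonnegative because $|z||w|\ge\re(z\bar w)$ for $z,w\in\CC$. The vectors $\Bu_p,\tu_p$ and the eigenprojections are real, so
\[
\sum_{j\ge0}\re(\Bg_{p,j}\tilde{\Bg}_{p,j}^*)=(1-d)\circ(\Bu_p\tu_p^*).
\]
Let $\B{K}_p$ be the contribution of the path $p$ to $\B{K}$. Since $|\Bg_{p,j}|=\Bu_{p+j}$ for $j\ge1$, the last identity reads
\[
d\circ(\Bu_p\tu_p^*)=\B{K}_p+\Bu_p\tu_p^*-\sum_{j\ge1}\Bu_{p+j}\tu_{p+j}^*-\re(\Bg_{p,0}\tilde{\Bg}_{p,0}^*).
\]
The sum over $|p|<M$ telescopes to \eqref{eq:balance}. All the series converge absolutely by the Cauchy--Schwarz inequality.

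\subsection{Proof of Proposition \ref{prop:kernels}}
We begin with Hilbert-valued forms of some classical estimates. The first is a factorization criterion for Schur multipliers, and the logarithmic bound goes back to Farforovskaya; see \cite{AP16} for background. A kernel or function with values in a separable Hilbert space $\mathcal H$ yields an operator from $\CC^N$ to $\mathcal H\otimes\CC^N$.

\begin{lemma}\label{lem:schur}
(i) Let $\ell$ be a positive continuous function. Suppose that for each $\mu$ the $\mathcal H$-valued function $r(\cdot,\mu)$ is locally Lipschitz, vanishes at infinity and satisfies
\[
\int_0^\infty\Big(\ell(\l)^{-1}\norm{r(\l,\mu)}^2+\ell(\l)\norm{\partial_\l r(\l,\mu)}^2\Big)d\l\le B^2 .
\]
Then $\norm{r\circ\BE}\le B\norm{\BE}$.

(ii) If $\Phi:[0,\infty)\to\mathcal H$ is bounded by $1$ and $A$-Lipschitz, where $A\ge1$, then
\[
\norm{\Phi(\BL)-\Phi(\tL)}\le CA\e\min\{\sqrt N,\log(2+1/\e)\}.
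\]
\end{lemma}

\begin{proof}
(i) Consider the Hilbert space of locally absolutely continuous scalar functions $F$ that vanish at infinity, with $\norm{F}^2=\int(|F|^2/\ell+\ell|F'|^2)<\infty$. We have $|F(\l)|^2\le2\int|FF'|\le\norm{F}^2$. Hence an orthonormal basis $(F_i)$ satisfies $\sum_i|F_i(\l)|^2\le1$. Expand $r(\l,\mu)=\sum_iF_i(\l)c_i(\mu)$, where $\sum_i\norm{c_i(\mu)}^2\le B^2$. Then $r\circ\BE=\sum_iF_i(\BL)\BE c_i(\tL)$. The row $(F_i(\BL))_i$ has norm at most $1$, and the column $(c_i(\tL))_i$ has norm at most $B$.

(ii) The squared Hilbert--Schmidt norm of $\Phi(\BL)-\Phi(\tL)$ is
\[
\sum_{\l,\mu}\norm{\Phi(\l)-\Phi(\mu)}^2\norm{\BP_\l\tP_\mu}_\F^2\le A^2\norm{\BE}_\F^2 ,
\]
which gives the first bound. For the second, extend $\Phi$ evenly and let $\Phi_i$ be its convolution with $2^i\zeta(2^i\cdot)$. Put $\Delta_0=\Phi_0$ and $\Delta_i=\Phi_i-\Phi_{i-1}$ for $i\ge1$. Then $\norm{\Phi-\Phi_i}_\infty\le A2^{-i}$ and $\norm{\Delta_i^{(l)}}_\infty\le CA2^{i(l-1)}$ for $l=0,1,2$. The divided difference $r$ of $\Delta_i$ therefore obeys
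\[
\norm{r}+2^{-i}\norm{\partial_\l r}\le CA(1+2^i|\l-\mu|)^{-1}.
\]
By \eqref{eq:divide} and part (i) with $\ell=2^{-i}$, we get $\norm{\Delta_i(\BL)-\Delta_i(\tL)}\le CA\e$. Sum these bounds up to the first $i\ge0$ with $2^{-i}\le\e$. The remainder $\Phi-\Phi_i$ contributes at most $2A\e$.
\end{proof}

Throughout the proof of the proposition, write $a=1+\l$, $b=1+\mu$, $v=|\l-\mu|$ and $\delta=\norm{h(\l)-h(\mu)}$. By \eqref{eq:hprime}, the kernel $k=d/(\l-\mu)$, set to zero on the diagonal, satisfies
\begin{equation}\label{eq:k}
|k|\le\delta^2/v,\qquad|\partial_\l k|\le Ca^{-\beta}\delta/v+\delta^2/v^2 .
\end{equation}

\emph{Part (a).} Since $\delta\le C\min\{v,1\}$, we have $|k|+|\partial_\l k|\le C/(1+v)$. The first bound follows from \eqref{eq:divide} and Lemma \ref{lem:schur}(i) with $\ell=1$. The second is Lemma \ref{lem:schur}(ii).

\emph{Part (b).} We have $\BZ=r\circ\BE$ with $r=\chi k$. We apply Lemma \ref{lem:schur}(i) with $\ell(\l)=\min\{a/n,a^\beta\}$.

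Suppose first that $a/b\in[1/2,2]$. Then $\ell(\l)$ is comparable to $\ell_0=\ell(\mu)$. Using \eqref{eq:hprime} and the rapid decay of $\hat\zeta$ and $\hat\zeta'$, we obtain
\[
\delta\le\frac{Cb^{-\beta}v}{1+b^{-\beta}v},\qquad|\chi|+v|\partial_\l\chi|\le\frac{C}{(1+nv/b)^2}.
\]
Together with \eqref{eq:k}, these give
\begin{equation}\label{eq:near}
\ell_0^{-1}|r|+|\partial_\l r|\le\frac{Cb^{-2\beta}}{1+v/\ell_0}.
\end{equation}
This region thus contributes at most $C(b^{-2\beta}\ell_0)^2$ to the integral in the lemma. Since $(1-2\beta)\gamma=\beta(1-\gamma)$,
\[
b^{-2\beta}\ell_0=\min\{b^{1-2\beta}/n,\,b^{-\beta}\}\le(b^{1-2\beta}/n)^{\gamma}(b^{-\beta})^{1-\gamma}=n^{-\gamma}.
\]
If $a/b\notin[1/2,2]$, then $v\ge a/2$ and $|\chi|+a|\partial_\l\chi|\le Cn^{-2}$. Hence
\begin{equation}\label{eq:far}
|r|\le Cn^{-2}a^{-1},\qquad|\partial_\l r|\le Cn^{-2}a^{-1-\beta}.
\end{equation}
As $1/n\le\ell\le a^\beta$, this region contributes at most $Cn^{-3}$. Therefore $\norm{\BZ}\le Cn^{-\gamma}\e$.

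Now suppose that $\hat\phi$ vanishes at infinity. By \eqref{eq:twoscale}, so does $\hat\psi$. The bounds \eqref{eq:near} and \eqref{eq:far} with $\beta=0$ show that $\norm{\partial_\l r(\cdot,\mu)}_{L^2}\le C$. Let $\varrho_n=\sup_\mu\norm{r(\cdot,\mu)}_{L^2}$. The constant weight $\ell=\varrho_n$ gives $\norm{\BZ}\le C\sqrt{\varrho_n}\,\e$, so it suffices to show that $\varrho_n\to0$.

Take a sequence of values $n\to\infty$ and corresponding points $\mu_n$. After passing to a subsequence, $\mu_n$ is bounded or tends to infinity. Fix the difference $\l-\mu_n\ne0$. In the first case $\chi\to0$. In the second case $\delta\to0$, because each term $|h_j(\l)-h_j(\mu_n)|^2$ tends to zero and is at most $C4^{-j}v^2$. In both cases $r\to0$. Dominated convergence, with the majorant $C/(1+v)$ from \eqref{eq:near}, handles the first region, and \eqref{eq:far} handles the second.

\emph{Part (c).} If $\Phi$ takes values in the unit sphere of a Hilbert space, put $d_\Phi=1-\re\ip{\Phi(\l)}{\Phi(\mu)}$. For real $\Bu$, expanding the square gives
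\begin{equation}\label{eq:square}
\Bu^*(d_\Phi\circ\BI)\Bu=\tfrac12\norm{\Phi(\BL)\Bu-\Phi(\tL)\Bu}^2 .
\end{equation}
Let $\Xi(\l)$ be the unit vector $x\mapsto a^{inx}$ in $L^2(\zeta\,dx)$, and let $\Phi=\Xi\otimes h$. Then $d_\Xi=1-\chi$ and $d_\Phi=1-\chi(1-d)$, so $\chi d=d_\Phi-d_\Xi$. By \eqref{eq:square}, $\Bu^*\BZ\Bu\le\frac12\norm{\Phi(\BL)\Bu-\Phi(\tL)\Bu}^2$. Since $\Phi$ is $Cn$-Lipschitz, Lemma \ref{lem:schur}(ii) gives the claim.

\emph{Part (d).} The function
\[
F(z)=\frac{1-\hat\zeta(nz)}{2\sinh(z/2)}
\]
is holomorphic for $|\operatorname{Im}z|<2\pi$ and decays exponentially as $|\re z|\to\infty$. On the lines $\operatorname{Im}z=\pm3\pi/2$ it is bounded by $Ce^{5n}e^{-|\re z|/2}$, because $|\hat\zeta(nz)|\le e^{n|\operatorname{Im}z|}$. Shifting its Fourier integral to these lines shows that, for real $z$,
\[
F(z)=\int_\RR g(x)e^{ixz}\,dx\qquad\text{with}\qquad|g(x)|\le Ce^{5n}e^{-3\pi|x|/2}.
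\]
Now $(1-\chi)/(\l-\mu)=(ab)^{-1/2}F(\log(a/b))$, so \eqref{eq:divide} yields
\[
\BX=\int_\RR g(x)\,(\BI+\BL)^{-1/2+ix}\,\BE\,(\BI+\tL)^{-1/2-ix}\,dx .
\]
For $\re z>0$ we have $(\BI+\BL)^{-z}=\Gamma(z)^{-1}\int_0^\infty s^{z-1}e^{-s}e^{-s\BL}\,ds$. The heat kernel $e^{-s\BL}$ has nonnegative entries, and $|\Gamma(\frac12+ix)|^2=\pi/\cosh\pi x$. Therefore
\[
|(\BI+\BL)^{-1/2\pm ix}|\le\sqrt{\cosh\pi x}\;(\BI+\BL)^{-1/2}
\]
entrywise, and likewise for $\tL$. By \eqref{eq:E},
\[
|\BX|\le\e\Big(\int_\RR|g(x)|\cosh\pi x\,dx\Big)(\BI+\BL)^{-1/2}(\BI+\BPi)(\BI+\tL)^{-1/2}\le Ce^{5n}\e\,\BY .
\]
The last step uses $\BL\BPi=\BPi\tL=0$.

\subsection{Proof of Theorem \ref{thm:main}}
Put $t=N^3\eta=N^2\e$. If $t>N^2$, then $N^2\eta\ge\sqrt t$, and so $\Omega_h\le2\le2N^2\eta/\sqrt t$. This is stronger than both assertions, so we assume $t\le N^2$.

First let $\Bf$ be a real unit vector. In the notation of Proposition \ref{prop:balance}, define
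\begin{equation}\label{eq:DM}
D_M^2=\sum_{|p|<M}\norm{\Bg_{p,0}-\tilde{\Bg}_{p,0}}^2+\sum_{|p|=M}\norm{\Bu_p-\tu_p}^2
\end{equation}
and $D=\sup_MD_M$. The two families compared in \eqref{eq:DM} have norm one. Hence $\norm{\BS[G]\Bf-\BS[\tG]\Bf}\le D\le2$, and $D_M^2=2-2\tr\B{O}$. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, every real matrix $\B{A}$ satisfies
\begin{gather}
|\ip{\Bf\Bf^*-\B{O}}{\B{A}}|\le2\norm{\B{A}},\qquad|\ip{\B{C}}{\B{A}}|\le3N\norm{\B{A}},\label{eq:pair1}\\
\ip{\B{C}}{\B{A}}=\sum_{|p|<M}\big(\Bu_p^*\B{A}(\tu_p-\Bu_p)+\Bu_p^*\B{A}\Bu_p\big)\le3N\Big(D\norm{\B{A}}+\sup_{\Bu\in\RR^N,\,\norm{\Bu}\le1}\Bu^*\B{A}\Bu\Big).\label{eq:pair2}
\end{gather}
Taking the trace in \eqref{eq:balance} and using $\tr\B{K}\ge0$ gives
\begin{equation}\label{eq:trace}
\tfrac12D_M^2\le\ip{\B{C}}{d\circ\BI}.
\end{equation}

Suppose that $t<e^{12}$. We apply \eqref{eq:pair2} with $\B{A}=d\circ\BI$. Proposition \ref{prop:kernels}(a) and \eqref{eq:square} give $D^2\le CN\e D+CN^2\e^2$, that is, $D\le CN\e$. This is \eqref{eq:main} in this range.

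Suppose that $e^{12}\le t\le N^2$. Choose $n=\frac1{12}\log t$, so that $e^{6n}\le\min\{t,N\}$. We split the right side of \eqref{eq:trace} as
\[
\ip{\B{C}}{d\circ\BI}=\ip{\B{C}}{\BZ}+\ip{d\circ\B{C}}{\BX}.
\]
Since $\e\ge N^{-2}$, the bound \eqref{eq:pair2} and Proposition \ref{prop:kernels}(b),(c) give
\begin{equation}\label{eq:first}
\ip{\B{C}}{\BZ}\le3N\e\kappa_nD+CN\e^2\log^4N .
\end{equation}
To treat the second term, we first test \eqref{eq:balance} against $\BY$. We have $\norm{\BY}\le2$ and $d\circ\BPi=d(0,0)\BPi=0$, so
\[
\norm{d\circ\BY}=\norm{(\BI+\BL)^{-1/2}(d\circ\BI)(\BI+\tL)^{-1/2}}\le C\e .
\]
By \eqref{eq:pair1},
\[
\ip{\B{K}}{\BY}=\ip{\B{O}-\Bf\Bf^*}{\BY}+\ip{\B{C}}{d\circ\BY}\le4+CN\e .
\]
Next we test \eqref{eq:balance} against $\BX$. Proposition \ref{prop:kernels}(d) implies $\norm{\BX}\le Ce^{5n}\e$. Because the entries of $\B{K}$ are nonnegative, it also implies $\ip{\B{K}}{\BX}\le Ce^{5n}\e\ip{\B{K}}{\BY}$. Hence
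\begin{equation}\label{eq:second}
\ip{d\circ\B{C}}{\BX}\le Ce^{5n}\e(1+N\e)=C(N\e)^2e^{5n}\Big(\frac1t+\frac1N\Big)\le C(N\e)^2e^{-n}.
\end{equation}
The last term of \eqref{eq:first} is also at most $C(N\e)^2e^{-n}$, since $e^{-n}\ge N^{-1/6}$. Taking the supremum over $M$ in \eqref{eq:trace}, we get $D^2\le CN\e\kappa_nD+C(N\e)^2e^{-n}$. Therefore
\[
D\le CN\e\,(\kappa_n+e^{-n/2}).
\]
By Proposition \ref{prop:kernels}(b), this proves both assertions for real signals.

Finally, let $\Bf$ be complex, and let $\Omega'$ be the analog of $\Omega_h(N,\eta)$ for real signals. Define $D_M$ by \eqref{eq:DM}. The map $h(\tL)$ is an isometry and the modulus is nonexpansive, so $D_{M+1}\le D_M+\norm{h(\BL)-h(\tL)}\norm{\Bf}$, with $D_0=0$. For $M\ge1$, consider the network that uses $G$ on paths of length less than $M$ and then applies $\BS[\tG]$ to each $\Bu_p$ with $|p|=M$. Its output is within $D_M$ of $\BS[\tG]\Bf$, because $\BS[\tG]$ is nonexpansive. It is within $\Omega'\norm{\BU_M\Bf}$ of $\BS[G]\Bf$, because these $\Bu_p$ are real. Thus
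\begin{equation}\label{eq:hybrid}
\norm{\BS[G]\Bf-\BS[\tG]\Bf}\le M\norm{h(\BL)-h(\tL)}\norm{\Bf}+\Omega'\norm{\BU_M\Bf}.
\end{equation}
Take $M=1$. The first term is at most $C\sqrt N\e\norm{\Bf}$, and $\sqrt N\e\le N\e\min\{1,t^{-1/4}\}$. Both assertions follow.

\subsection{Proof of Corollary \ref{cor:ZL}}
Here $N^2\eta=C_\sharp$ and $N^3\eta=C_\sharp N$, so \eqref{eq:cor1} and its $o(1)$ version are special cases of Theorem \ref{thm:main}. Proposition \ref{prop:kernels}(a) gives $\norm{h(\BL)-h(\tL)}=O(N^{-1}\log N)$. By \eqref{eq:energy}, condition \eqref{eq:decay} says that $\norm{\BU_M\Bf}\le\sqrt{C_0/N}\,\norm{\Bf}$. Inserting these bounds into \eqref{eq:hybrid} proves \eqref{eq:cor2} and its $o(1)$ version.

\section{Optimality of the stability bounds}\label{sec:optimality}
The logarithm in Theorem \ref{thm:main}, its argument and its exponent are all best possible.

\begin{theorem}\label{thm:lower}
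(i) Let $0\le\beta\le1/2$ and $C_1>0$. There is $c>0$ such that for all sufficiently large $N$ and all $\eta>0$,
\begin{equation}\label{eq:lower}
\sup_{h\in\cW(\beta,C_1)}\Omega_h(N,\eta)\ge c\min\Big\{1,\frac{N^2\eta}{\log^\gamma(2+N^3\eta)}\Big\}.
\end{equation}
(ii) There are $c>0$ and a single filter bank $h$, with $\hat\phi$ and $\hat\psi$ Lipschitz and compactly supported, such that for all sufficiently large $N$ and all $\eta>0$,
\[
\Omega_h(N,\eta)\ge c\min\Big\{1,\frac{N^2\eta}{\log N\,(\log\log N)^2}\Big\}.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} identify the tolerance of the transform. As $N\to\infty$, the error tends to zero uniformly over graphs, unit signals and $h\in\cW(\beta,C_1)$ if and only if $\eta=o(N^{-2}\log^\gamma N)$.

They also show that \eqref{eq:cor2} has the optimal order in $N$ under the assumptions of Corollary \ref{cor:ZL}. Indeed, all our examples use the signal $\Bd_1$. Replace it by $\Bf=N^{-1/2}(\one+\Bd_1)$, which has norm between $1$ and $2$. The wavelets annihilate $\one$, and the two low-pass filters agree on it. Hence \eqref{eq:decay} holds with $M=C_0=1$, and the error is multiplied by exactly $N^{-1/2}$.

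Zou and Lerman derive their theorem from a spectral version \cite[Theorem 5.3]{ZL20}. There, \eqref{eq:eta} is replaced by the requirement that eigenvalues and eigenvectors move by $O(1/N)$. In that version the energy assumption cannot be dropped, so their route cannot lead to \eqref{eq:cor1}.

\begin{proposition}\label{prop:spectral}
There are $c>0$ and a filter bank, with $\hat\phi$ and $\hat\psi$ Lipschitz and compactly supported, that have the following property. For every large $N$ there are graphs $G$ and $\tG$ such that $\norm{\BL-\tL}_\F=O(1/N)$, their eigenvalues and suitable orthonormal eigenvectors differ by $O(1/N)$, and $\norm{\BS[G]\Bd_1-\BS[\tG]\Bd_1}\ge c$.
\end{proposition}

Each example is a small structure placed inside a complete graph. Section \ref{sec:blocks} constructs the graphs and filters, and Section \ref{sec:amplify} explains how the network amplifies a perturbation. The proofs follow in Sections \ref{sec:proofspectral}--\ref{sec:small}. From now on $N$ is large.

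\subsection{Construction of graphs and filters}\label{sec:blocks}
\emph{Graphs.} For $s\le N/2$, identify $\RR^s$ with the first $s$ coordinates of $\RR^N$. Let $\BQ$ be the $N\times s$ Helmert matrix, whose $k$-th column is
\[
\frac{(N-k)\Bd_k-\sum_{l>k}\Bd_l}{\sqrt{(N-k)(N-k+1)}} .
\]
It is lower triangular, and it satisfies $\BQ^*\BQ=\BI$, $\BQ^*\one=0$ and $\BQ^*\Bd_1=\sqrt{1-1/N}\,\Bd_1$. Its entries differ by at most $2/N$ from those of the inclusion $\RR^s\to\RR^N$. It follows that if a symmetric $s\times s$ matrix $\B{A}$ has absolute row sums at most $A$, then the entries of $\BQ\B{A}\BQ^*-\B{A}$ have modulus at most $4A/N+4sA/N^2\le6A/N$.

Let $\BH$ be a real symmetric $s\times s$ matrix with nonpositive off-diagonal entries and absolute row sums at most $43$. For $0<\tau\le\l_*/300$ put
\begin{equation}\label{eq:graph}
\BL=\l_*(\BI-\BPi)+\tau\BQ\BH\BQ^* .
\end{equation}
This matrix annihilates $\one$, and its off-diagonal entries are at most $(258\tau-\l_*)/N<0$. It is therefore the Laplacian of a connected graph. If $\BV$ is diagonal with entries in $[-1,1]$, then replacing $\BH$ by $\BH+\sigma\BV$ changes each weight by at most
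\begin{equation}\label{eq:weights}
6\tau|\sigma|/N .
\end{equation}

\emph{Filters.} Let $\vartheta$ equal $0$ on $[0,1]$ and $\pi/2$ on $[4/3,\infty)$, and let it be linear in between. Let $R\ge1$, and let $\varphi$ and $\nu$ be real Lipschitz functions supported in $[4R/3,2R]$, with $0\le\nu\le1/2$. We define a pair of Meyer type by
\begin{align*}
\hat\phi(\l)&=\cos\vartheta(\l/R)+\nu(\l),\\
\hat\psi(\l)&=\sin\vartheta(2\l/R)\cos\vartheta(\l/R)\,e^{i\varphi(2\l)}\sqrt{1-\nu(2\l)^2}+\nu(\l).
\end{align*}
In each formula the two summands are never both nonzero. This gives \eqref{eq:twoscale}, and then \eqref{eq:LP} by telescoping. Both functions are supported in $[0,2R]$. On $[4R/3,2R]$ we have $h_0=\nu$, $h_1=e^{i\varphi}\sqrt{1-\nu^2}$ and $h_j=0$ for $j\ge2$.

For an integer $n\ge2$ let $I_n=[\frac1{30n},\frac1{10n}]$. Let $\alpha_n:\RR\to[0,1]$ be a $60n$-Lipschitz function that equals $1$ on $[-23,-17]\cup I_n$ and vanishes outside $(-24,-16)\cup(\frac1{60n},\frac1{5n})$. On a window $\l_*+\tau[-50,50]\subset[4R/3,2R]$ we always take
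\begin{equation}\label{eq:profile}
\varphi(\l_*+\tau x)=\theta\alpha_n(x),\qquad\nu(\l_*+\tau x)=\nu_0\alpha_n(x),
\end{equation}
with $0<\theta\le\pi$ and $0\le\nu_0\le1/2$. If $\BP=\alpha_n(\BH)$ is a projection, then for the graph \eqref{eq:graph},
\begin{equation}\label{eq:filters}
h_0(\BL)=\BPi+\nu_0\BQ\BP\BQ^*,\qquad h_1(\BL)=\BI-\BPi+\Big(e^{i\theta}\sqrt{1-\nu_0^2}-1\Big)\BQ\BP\BQ^* ,
\end{equation}
and the other filters vanish. Only the paths $(1,\dots,1)$ then carry energy. We write $\Bu_m$ for the propagated signal on such a path of length $m$, with $\Bu_0=\Bd_1$. When $\BP\Bd_1=0$, induction shows that $\Bu_m=\B{z}_m$, where
\begin{equation}\label{eq:free}
\B{z}_0=\Bd_1,\qquad\B{z}_m=|(\BI-\BPi)\B{z}_{m-1}|=(1-2/N)^m\Bd_1+(1-2/N)^{m-1}\one/N .
\end{equation}

Our \emph{standard choice} is
\begin{equation}\label{eq:standard}
R=R_0n^{1+\gamma},\qquad\l_*=5R/3,\qquad\tau=R/300,
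\end{equation}
with $\varphi=\nu=0$ outside the window. Since $1+\gamma=1/(1-\beta)$, the derivatives of $\hat\phi$ and $\hat\psi$ are then at most an absolute constant times $n/R\le R_0^{-1/2}R^{-\beta}$. We fix $R_0\ge300$, depending only on $C_1$, so large that $h\in\cW(\beta,C_1)$.

\emph{A chain.} Let $\BT$ be the symmetric tridiagonal matrix with zero diagonal and $\BT(k,k+1)=-t_k$, in an orthonormal basis $\Be_0,\dots,\Be_{2n}$. Here $t_0=t_{2n-1}=n^{-1/2}$, and the other $t_k$ equal $1$. Clearly $\norm{\BT}\le2$.

\begin{lemma}\label{lem:chain}
Zero is a simple eigenvalue of $\BT$, and the other eigenvalues have modulus at least $0.7/n$. For $\mu\in I_n$,
\[
\norm{(\mu-\BT)^{-1}}\le30n\qquad\text{and}\qquad|\Be_{2n}^*(\mu-\BT)^{-1}\Be_0|\ge n .
\]
\end{lemma}

\begin{proof}
For $\B{y}=\sum_{k=1}^n(-1)^ky_k\Be_{2k-1}$ with real $y_k$,
\[
\norm{\BT\B{y}}^2=\frac{y_1^2+y_n^2}{n}+\sum_{k<n}(y_{k+1}-y_k)^2 .
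\]
By the Cauchy--Schwarz inequality $y_k^2\le2n\norm{\BT\B{y}}^2$, and so $\norm{\B{y}}^2\le2n^2\norm{\BT\B{y}}^2$. Since $\BT$ exchanges odd and even coordinates, it has $2n$ eigenvalues of modulus at least $1/(\sqrt2n)$. The remaining eigenvalue is zero. It has an eigenvector supported on the even coordinates, with entries of modulus $1,n^{-1/2},\dots,n^{-1/2},1$ and squared norm less than $3$. The spectral expansion now gives the first bound, and it gives $|\Be_{2n}^*(\mu-\BT)^{-1}\Be_0|\ge1/(3\mu)-n/0.6\ge n$.
\end{proof}

\subsection{Amplification of a small rotation}\label{sec:amplify}
In this section and the next two, $\nu_0=0$, $\Ba=\Bd_1$ and $\Bb=(\Bd_2+\Bd_3)/\sqrt2$. The wavelet will give different phases to $\Ba$ and $\Bb$, and the modulus will remove the difference. After a slight rotation of $\BP$, each such round moves a little energy from $\Ba$ to $\Bb$.

\begin{lemma}\label{lem:amplify}
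For every $C_*\ge1$ there are $\xi\in(0,1)$ and $c>0$ such that the following holds for large $N$. Let $N^{-1/4}\le\theta\le\xi/100$, and put
\[
M=\lfloor\xi^4N\rfloor,\qquad\rho=\frac{\xi}{(1-\cos\theta)M}.
\]
Suppose that the filters of $G$ and $\tG$ are given by \eqref{eq:filters} with $\nu_0=0$ and with real orthogonal projections $\BP$ and $\tP$ such that
\begin{equation}\label{eq:hyp}
\norm{\BP\Ba},\ \norm{\Bb-\BP\Bb}\le N^{-3},\qquad\norm{\tP-\BP}\le C_*\rho,\qquad\Bb^*(\tP-\BP)\Ba\ge\rho .
\end{equation}
Then $\norm{\BS[G]\Bd_1-\BS[\tG]\Bd_1}\ge c$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $C_*$. Put $\kappa=1-\cos\theta$, so that $\kappa\rho M=\xi$. For large $N$ we have $1/N\le\rho\le\xi$. The $m$-th output on $G$ is $\BPi\Bu_m=\norm{\Bu_m}_1\one/N$, and similarly on $\tG$. We therefore compare $\ell^1$ norms.

On $G$, \eqref{eq:free} and $\norm{\BP\Ba}\le N^{-3}$ give $\norm{\Bu_m-\B{z}_m}\le mN^{-3}$ by induction. Hence
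\begin{equation}\label{eq:l1}
\norm{\Bu_m}_1\le2+N^{-3/2}\qquad\text{for }m\le N .
\end{equation}

On $\tG$, put $x_m=\Ba^*\tu_m$, $y_m=\Bb^*\tu_m$, $\ell_m=\norm{\tu_m}_1/N$ and $\Bw_m=\BQ^*\tu_m$. Then $\tu_{m+1}=|\Bg_m|$, where
\[
\Bg_m=\tu_m-\ell_m\one+(e^{i\theta}-1)\BQ\tP\Bw_m .
\]
Energy preservation gives $N\sum_m\ell_m^2=1$. Thus $\ell_m\le N^{-1/2}$ and $\sum_{m<M}\ell_m\le\xi^2$.

We first show that $\tu_m$ stays near $\Ba$. Let $\Delta=\max_{m\le M}\norm{\tu_m-\Ba}$. For $m\le M$ we have $\norm{\Bw_m-\Ba}\le\Delta+1/N$, and also $\norm{\tP\Ba}\le C\rho$. Hence
\[
x_{m+1}\ge\re\Bg_m(1)\ge x_m-\ell_m-\kappa|\Ba^*\tP\Bw_m|\ge x_m-\ell_m-C\kappa\rho(\rho+\Delta).
\]
Summing, and using $\norm{\tu_m}\le1$, we get $\norm{\tu_m-\Ba}^2\le2(1-x_m)\le C\xi(\xi+\Delta)$ for $m\le M$. Therefore $\Delta\le C\xi$ and $x_m\ge1-C\xi^2$ for $m\le M$.

We next show that $y_m$ grows. Since $\BQ$ is lower triangular, $\norm{\BQ^*\Bb-\Bb}\le C/N$. Since the entries of $\BQ\Bb-\Bb$ are $O(1/N)$, we have $|\Bb^*\Bw_m-y_m|\le C\ell_m$. With \eqref{eq:hyp}, this gives
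\[
\Bb^*\BQ\tP\Bw_m\ge\Bb^*\Bw_m+\Bb^*(\tP-\BP)\Bw_m-C/N\ge y_m+\rho(1-C\xi)-C(\ell_m+1/N)
\]
for $m\le M$. As $\Bb$ is nonnegative,
\begin{align*}
y_{m+1}\ge\re(e^{-i\theta}\Bb^*\Bg_m)&=(1-\kappa)(y_m-\sqrt2\,\ell_m)+\kappa\,\Bb^*\BQ\tP\Bw_m\\
&\ge y_m+\kappa\rho(1-C\xi)-C(\ell_m+1/N).
\end{align*}
It follows that $y_m\ge\xi/2-C\xi^2$ for $M/2\le m\le M$.

Fix $\xi$ so small that $x_m+\sqrt2\,y_m\ge1+\xi/2$ for these $m$. For large $N$, the sum of the first three entries of $\Bg_m$ then has modulus at least $1+\xi/2-3N^{-1/2}-\sqrt3\,\theta\ge1+\xi/4$. All the entries of $\Bg_m$ sum to zero, so $\norm{\tu_{m+1}}_1\ge2+\xi/2$. In view of \eqref{eq:l1}, at least $M/2$ outputs differ in norm by at least $\xi/(4\sqrt N)$. This proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spectral}}\label{sec:proofspectral}
We use Lemma \ref{lem:amplify} with $C_*=3$ and $\theta=\xi/100$, so that $\rho=O(1/N)$. Take the filter bank given by the standard choice with $n=2$; it does not depend on $N$. Let $s=3$ and
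\[
\BH=-20\,\Bb\Bb^*,\qquad\tH=\BH-40\rho\,(\Ba\Bb^*+\Bb\Ba^*).
\]
The lowest eigenvector of $\tH$ is $\Bb+2\rho\Ba+O(\rho^2)$. Thus $\BP=\alpha_2(\BH)=\Bb\Bb^*$ and $\tP=\alpha_2(\tH)$ satisfy \eqref{eq:hyp} for large $N$, and the lemma gives the lower bound. The two Laplacians differ by $O(\rho)$ in Frobenius norm. Their eigenbases can be chosen to differ by a rotation of angle $O(\rho)$ in the plane spanned by $\BQ\Ba$ and $\BQ\Bb$.

\subsection{Proof of Theorem \ref{thm:lower}: large perturbations}\label{sec:large}
In the last example the perturbation joins $\Ba$ directly to $\Bb$, which changes two weights by order $1/N$. We now produce the rotation with a diagonal perturbation, so that \eqref{eq:weights} applies.

Let $n$ be a power of two with $\log_2N\le n\le2\log_2N$. Consider a ladder with $s=4n+2$ vertices $(k,\pm)$, $0\le k\le2n$. Number them so that $(0,+)$ is vertex $1$ and $(2n,\pm)$ are vertices $2$ and $3$. Put $\Be_k^\pm=(\Bd_{(k,+)}\pm\Bd_{(k,-)})/\sqrt2$, so that $\Ba=(\Be_0^++\Be_0^-)/\sqrt2$ and $\Bb=\Be_{2n}^+$. Let $\BH$ act as $\BT$ on the span of the $\Be_k^-$ and as $\BH^+=\BT-\operatorname{diag}(w_k)$ on the span of the $\Be_k^+$, where
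\[
w_k=40\ \ (k\le n),\qquad w_k=20\ \ (n<k<2n),\qquad w_{2n}=0 .
\]
In the vertex basis, $\BH$ has entries $-t_k$ along the rails and $-w_k/2$ on the rungs and on the diagonal. Its absolute row sums are at most $42$. Let $\BV$ be diagonal, with entries $\pm1$ at $(2n,\pm)$ and zero elsewhere. It exchanges $\Be_{2n}^+$ and $\Be_{2n}^-$. Set $\tH=\BH+\sigma\BV$, where $|\sigma|\le1/(100n)$.

\emph{The spectrum.} By Weyl's inequality, the spectrum of $\BH^+$ lies in $[-42,-38]\cup[-22,-18]$, except for one simple eigenvalue $\mu\in[-2,2]$. We have $\mu\ge\Bb^*\BH\Bb=0$. Let $\BH'$ be $\BH^+$ without its last row and column. The eigenvalue equation gives
\[
\mu=n^{-1}\,\Be_{2n-1}^*(\mu-\BH')^{-1}\Be_{2n-1}.
\]
The spectrum of $\BH'$ lies in $[-42,-18]$, so $\mu\le1/(18n)$. By Jensen's inequality, $\mu\ge1/(n(\mu+20))\ge1/(21n)$. Together with Lemma \ref{lem:chain} and Weyl's inequality, this shows that $\BP=\alpha_n(\BH)$ and $\tP=\alpha_n(\tH)$ are projections. The first is the spectral projection of $\BH^+$ for $[-22,-18]\cup\{\mu\}$.

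\emph{Localization.} Let $(x_k)$ be a unit eigenvector of $\BH^+$, and put $x_{-1}=x_{2n+1}=0$. If its eigenvalue is at least $-22$, then $18|x_k|\le|x_{k-1}|+|x_{k+1}|$ for $k\le n$. By induction $|x_k|\le|x_{k+1}|/17$ for these $k$, so $|x_0|\le17^{-n}$. If its eigenvalue is at most $-38$, the same argument from the other end gives $|x_{2n}|\le17^{-n}$. Summing over the eigenvectors,
\[
\norm{\BP\Ba},\ \norm{\Bb-\BP\Bb}\le\sqrt{2n+1}\cdot17^{-n}\le8^{-n}\le N^{-3}.
\]

\emph{The rotation.} Both projections are Riesz integrals over the circles $|z+20|=5$ and $|z-\mu|=1/(50n)$. The resolvent of $\BH$ is bounded by $1/3$ on the first circle and by $50n$ on the second. The Neumann series therefore gives
\[
\tP-\BP=\sigma\BP'+O(n^2\sigma^2),\qquad\BP'=\frac1{2\pi i}\oint(z-\BH)^{-1}\BV(z-\BH)^{-1}dz,\qquad\norm{\BP'}=O(n),
\]
with absolute constants. Let $m_\l$ be the squared norm of the component of $\Bb$ in the $\l$-eigenspace of $\BH^+$. The circles enclose no eigenvalue of $\BT$, so taking residues yields
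\[
\Bb^*\BP'\Ba=\frac1{\sqrt2}\sum_{\l\ge-22}m_\l\,\Be_{2n}^*(\l-\BT)^{-1}\Be_0 .
\]
From $\norm{\BH\Bb}^2=1/n$ we get $m_\mu\ge1-1/(324n)$. The terms with $\l\ne\mu$ add up to at most $1/16$ in modulus. By Lemma \ref{lem:chain}, $|\Bb^*\BP'\Ba|\ge n/2$.

\emph{Conclusion.} Choose $|\sigma|=3\rho/n$, with the sign of $\Bb^*\BP'\Ba$. Since $\rho\to0$ as $N\to\infty$, this choice is allowed for large $N$, and \eqref{eq:hyp} holds with an absolute constant $C_*$. By Lemma \ref{lem:amplify}, the two transforms differ by at least $c$. By \eqref{eq:weights}, the weights differ by at most
\[
\eta_*=\frac{C\tau}{\theta^2nN^2},
\]
where $C$ is absolute. For any $\eta>0$, divide the segment between the two weight matrices into $\lceil\eta_*/\eta\rceil$ equal parts. The triangle inequality gives
\begin{equation}\label{eq:segment}
\Omega_h(N,\eta)\ge\frac c2\min\{1,\eta/\eta_*\}.
\end{equation}

With the standard choice \eqref{eq:standard} and $\theta=\xi/100$, we have $\eta_*=O(N^{-2}\log^\gamma N)$. This proves part (i) when $N^3\eta\ge N^{1/10}$, since then $\log(2+N^3\eta)\ge\frac1{10}\log N$.

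For part (ii), let $R=1$ and $\nu=0$, and for $k\ge1$ put $\tau_k=1/(300k^2)$ and $\theta_k=2^{-k}\tau_k$. Since $100\sum_k\tau_k<2/3$, we can place disjoint windows $\l_k+\tau_k[-50,50]$ in $[4/3,2]$. On the $k$-th window define $\varphi$ by \eqref{eq:profile} with $(\l_*,\tau,\theta,n)=(\l_k,\tau_k,\theta_k,2^k)$, and let $\varphi=0$ elsewhere. Then $\varphi$ is $60$-Lipschitz and independent of $N$. For a given large $N$, use the window with $2^k=n$. The phase $\theta_k$ lies in the range allowed by Lemma \ref{lem:amplify}, and
\[
\eta_*=\frac{Cn}{\tau_kN^2}=O\big(N^{-2}\log N\,(\log\log N)^2\big).
\]
Now \eqref{eq:segment} proves part (ii).

\subsection{Proof of Theorem \ref{thm:lower}: small perturbations}\label{sec:small}
It remains to prove \eqref{eq:lower} when $t=N^3\eta\le N^{1/10}$. In this range we can arrange that the signs of the filtered signals never change, and the network can be computed exactly.

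Let $n\ge2$ be the least integer with $4^n\ge t$. Then $n=O(\log(2+t))$ and $4^n\le16N^{1/10}$. We use the standard choice with $\theta=\pi$ and $\nu_0=N^{-1/2}$, and we put $q=\sqrt{1-1/N}$.

Partition the first $s$ vertices into sets $A_0=\{1\},A_1,\dots,A_{2n}$ with $|A_k|=4^k$, so that $s=O(N^{1/5})$. Realize $\Be_k$ as the normalized indicator of $A_k$, and extend $\BT$ by zero on the orthogonal complement of these vectors. Let $\BV$ be diagonal, with entries $1$ on one half of $A_{2n}$, $-1$ on the other half, and zero elsewhere. Define
\[
\BH=\BT+\frac{\BV^2-\Be_{2n}\Be_{2n}^*}{20n},\qquad\tH=\BH+\sigma\BV,\qquad\sigma=\frac{N\eta}{30\tau}.
\]
Since $\tau\ge n$, we have $30n\sigma\le t/N^2$. Both matrices have nonpositive off-diagonal entries and absolute row sums at most $3$. By \eqref{eq:weights}, the two graphs satisfy \eqref{eq:eta}.

The spectrum of $\BH$ consists of that of $\BT$ and the point $1/(20n)$. Hence $\BP=\alpha_n(\BH)$ and $\tP=\alpha_n(\tH)$ are projections, and $\BP\Bd_1=0$. By \eqref{eq:filters} and \eqref{eq:free}, every output on $G$ is a multiple of $\one$.

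The span of $\Be_0,\dots,\Be_{2n},\BV\Be_{2n}$ contains $\Bd_1$ and is invariant under $\tH$. On this space $\tP$ has rank one. Its range there is spanned by the eigenvector
\[
\BV\Be_{2n}+\sigma(\tilde\mu-\BT)^{-1}\Be_{2n},
\]
whose eigenvalue $\tilde\mu$ lies in $I_n$. Normalize this vector, apply $\BQ$, and call the result $\Bv$. Choose its sign so that $\rho=\Bv(1)$ is positive. Lemma \ref{lem:chain} gives, for large $N$,
\begin{equation}\label{eq:v}
\frac{n\sigma}{2}\le\rho\le\frac{t}{N^2},\qquad\norm{\Bv}_\infty\le4^{-n}+\frac{t}{N^2}+\frac{2\sqrt s}{N}\le2\cdot4^{-n}.
\end{equation}
The matrix $\BQ\tP\BQ^*$ maps $\Bd_1$ to $\rho\Bv$, fixes $\Bv$ and annihilates $\one$.

Define $x_0=1$, $y_0=0$ and
\[
y_{m+1}=qy_m+(1+q)\rho x_m,\qquad x_{m+1}=(1-2/N)x_m-2\rho y_{m+1}.
\]
Since $\rho\le1/N$, induction gives for $m\le N/8$
\[
\frac12\le1-\frac{2m}{N}-4\rho^2m^2\le x_m\le1,\qquad\frac{\rho m}{4}\le\frac{q^m\rho m}{2}\le y_m\le2\rho m .
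\]
We claim that for these $m$ the signal $\tu_m$ equals $x_m\Bd_1+y_m\Bv$ plus a multiple of $\one$. This holds for $m=0$. If it holds for $m$, and $m+1\le N/8$, then \eqref{eq:filters} gives
\[
\Bg=h_1(\tL)\tu_m=x_m(\Bd_1-\one/N)-y_{m+1}\Bv .
\]
By \eqref{eq:v}, $y_{m+1}\norm{\Bv}_\infty\le t4^{-n}/(2N)\le x_m/N$. Thus $\Bg$ is nonnegative at vertex $1$ and nonpositive elsewhere. Consequently
\[
\tu_{m+1}=2\Bg(1)\Bd_1-\Bg=x_{m+1}\Bd_1+y_{m+1}\Bv+x_m\one/N ,
\]
which proves the claim.

The $m$-th output on $\tG$ has component $N^{-1/2}(\rho x_m+y_m)\ge\rho m/(4\sqrt N)$ along the unit vector $\Bv$. The outputs on $G$ are orthogonal to $\Bv$. Summing the squares over $m\le N/8$, we obtain, with an absolute constant $c>0$,
\[
\norm{\BS[G]\Bd_1-\BS[\tG]\Bd_1}\ge c\rho N\ge\frac{c\,nN^2\eta}{60\tau}=\frac{5c}{R_0}\cdot\frac{N^2\eta}{n^\gamma}.
\]
Since $n=O(\log(2+N^3\eta))$, this completes the proof of Theorem \ref{thm:lower}.

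\section{Conclusion}
We found the worst-case modulus of continuity of the full graph scattering transform with respect to the edge weights, up to constant factors, for each class $\cW(\beta,C_1)$. For any Lipschitz multiresolution pair, weight errors of order $N^{-2}$ have a vanishing effect on all graphs and all signals. This conclusion depends on the positivity of the heat kernel and on the entrywise form of the perturbation. It fails if the perturbation is only assumed to be small in spectral terms.

The results have limitations. The matching lower bound is a supremum over a class of filters, and the extremal filter depends on $N$ and $\eta$. For one fixed band-limited filter, our bounds at $\eta=N^{-2}$ differ by a factor $(\log\log N)^2$. A particular smooth wavelet, or a restriction to sparse graphs, may admit a better rate than the worst case. Finally, like the theorem of Zou and Lerman, our bounds require Lipschitz filters and so do not cover the Shannon wavelet.

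\end{document}
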